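# A Convergence Diagnostic that Attains the Oracle Rate for Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Descent needs large steps to forget its starting point and small steps to average out the noise. Pesme, Dieuleveut and Flammarion showed that an oracle which knows the strong convexity constant $\mu$, the noise level $\sigma$ and the initial distance can time the passage between the two. The initial error then decays exponentially and the remaining squared error is $O(\sigma^2/\mu^2N)$. We obtain the same rate, up to universal constants, without knowing any of these three quantities. Earlier adaptive guarantees lose logarithmic or doubly logarithmic factors. We first prove that no diagnostic which only watches the trajectory and decreases the step size can reach this rate. We then introduce a diagnostic which reaches it by probing the objective at decreasing distances. The same algorithm attains the optimal rates for non-smooth strongly convex and uniformly convex functions.

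## 1 Introduction

The performance of Stochastic Gradient Descent (SGD) depends heavily on its step sizes. On a $\mu$-strongly convex problem they should end up of order $1/\mu N$ after $N$ iterations, but $\mu$ is rarely known. A natural remedy, going back to Pflug (1983), is to let a statistical test decide when the step size should change. Such *convergence diagnostics* were further studied by Chee and Toulis (2018), Sordello et al. (2019) and Li and Xie (2024).

Pesme et al. (2020) quantified what a perfect diagnostic would achieve. Their oracle forgets the initial condition exponentially fast and has the optimal noise term. They also proved that Pflug's test fires too early on quadratics, proposed a distance-based test, and left its analysis open. We ask whether an implementable method can have the oracle's guarantee.

Several methods come close. When $\mu$ is known, $\sigma$ is not needed (Aybat et al., 2019). When neither is known, exponentially decreasing step sizes (Li et al., 2021; Vaswani et al., 2022) lose logarithmic factors: the bound of Vaswani et al. loses $\log N$ in the exponent and $\log^2N$ in the noise term. Averaging (Polyak and Juditsky, 1992) adapts to $\mu$ under further regularity of the Hessian, with additional finite-time terms.

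A parallel line of work deals with bounded gradients. Juditsky and Nesterov (2014) adapt to strong and uniform convexity at a logarithmic cost. Carmon and Hinder (2022) reduce the cost of an unknown $\mu$ to doubly logarithmic factors, with high probability; this is the smallest overhead we know of. Without a growth condition, some overhead is unavoidable (Carmon and Hinder, 2024). With exact gradients and function values, Jiang et al. (2026) recently removed the overhead for unknown growth. We remove it for stochastic gradients.

Our contributions are the following.

- We show that every diagnostic which only observes the trajectory and decreases the step size fails to have a uniform rate, already on two-dimensional quadratics. This covers Pflug's test and the distance-based test.
- We give an algorithm whose only inputs are a starting point $\theta_0$, a step size $\gamma_0\le 1/2L$ and a budget of $N$ stochastic gradients. On $L$-smooth, $\mu$-strongly convex problems, its output satisfies
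$$\mathbb E\|\hat\theta-\theta^*\|^2\le C\Big(\exp(-\gamma_0\mu N/256)\,\|\theta_0-\theta^*\|^2+\frac{\sigma^2}{\mu^2N}\Big)$$
for a universal constant $C$. Only second moments of the noise are used.
- We prove the corresponding bound on function values, and extend it to non-smooth and uniformly convex objectives with no logarithmic factor.

Section 2 gives the assumptions and Section 3 recalls the oracle rate. Section 4 contains the negative results. Section 5 presents the new diagnostic and the main theorem. Complete proofs are in the appendix.

## 2 Preliminaries

We minimize a convex function $f:\mathbb R^d\to\mathbb R$ over a closed convex set $\mathcal W$, possibly $\mathbb R^d$, starting from $\theta_0\in\mathcal W$. Let $\theta^*$ be a minimizer, $f^*=f(\theta^*)$ and $\delta_0=\|\theta_0-\theta^*\|^2$. We fix a measurable choice of subgradient $f'$. The closed ball is written $B(x,r)$ and the projection onto a set $S$ is written $\Pi_S$. The letter $C$ denotes universal constants which may change from line to line.

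**Assumption 1 (Unbiased gradients).** A query at a point $\theta\in\mathcal W$, chosen as a function of the past, returns a vector $g$ with $\mathbb E[g\mid\text{past}]=f'(\theta)$.

**Assumption 2 (Second moment).** For some $\sigma,L\ge0$, every query satisfies
$$\mathbb E[\|g\|^2\mid\text{past}]\le2\sigma^2+4L(f(\theta)-f^*).$$

**Assumption 3 (Growth).** For some $\mu>0$ and $b\ge0$, and all $\theta\in\mathcal W$,
$$f(\theta)-f^*\ge\tfrac\mu2\|\theta-\theta^*\|^2-b.$$

We call *smooth setting* the framework of Pesme et al. (2020) with independent samples. There $\mathcal W=\mathbb R^d$, $f$ is $\mu$-strongly convex, and the $i$-th query returns $f_i'(\theta)$. The $f_i$ are i.i.d., convex and $L$-smooth, with mean $f$ and $\mathbb E\|f_i'(\theta^*)\|^2\le\sigma^2$. Assumption 3 then holds with $b=0$ and $\mu\le L$. Assumption 2 follows by taking expectations in the standard inequality
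$$\|f_i'(\theta)-f_i'(\theta^*)\|^2\le2L\big(f_i(\theta)-f_i(\theta^*)-\langle f_i'(\theta^*),\theta-\theta^*\rangle\big).$$
Bounded gradients correspond to $L=0$. The slack $b$ will be used for uniformly convex functions.

## 3 The oracle rate

Consider the recursion
$$\theta_i=\theta_{i-1}-\gamma_ig_i,\tag{1}$$
where $g_i$ is queried at $\theta_{i-1}$. The oracle diagnostic starts with step size $\gamma_0$. It multiplies the step size by $r\in(0,1)$ whenever the theoretical bias bound falls below the theoretical variance bound. Evaluating these bounds requires $\mu$, $\sigma$ and $\delta_0$.

**Proposition 4 (Pesme et al., 2020).** *In the smooth setting, let $\gamma_0<1/2L$ and $N_1=\frac1{\gamma_0\mu}\log\frac{\mu\delta_0}{2\gamma_0\sigma^2}$. With the oracle diagnostic,*
$$\mathbb E\|\theta_N-\theta^*\|^2\le\begin{cases}(1-\gamma_0\mu)^N\delta_0+2\gamma_0\sigma^2/\mu,&N\le N_1,\\[4pt]\dfrac{8\sigma^2\log(2/r)}{\mu^2(N-N_1)(1-r)},&N>N_1.\end{cases}$$

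A squared error $\varepsilon\le\delta_0/2$ is therefore reached after
$$O\Big(\frac1{\gamma_0\mu}\log\frac{\delta_0}\varepsilon+\frac{\sigma^2}{\mu^2\varepsilon}\Big)\tag{2}$$
queries. This is our benchmark.

## 4 Failure of decrease-only diagnostics

One might hope to reach (2) by replacing the oracle with a good enough test. Call *decrease-only rule* any way of choosing $\frac12\ge\gamma_1\ge\gamma_2\ge\dots\ge0$ in (1) such that $\gamma_i$ is a function of $g_1,\dots,g_{i-1}$ and of an independent random seed. Pflug's diagnostic and the distance-based diagnostic give such rules, whatever their thresholds and burn-in times.

For $\mu\in(0,1]$ and $p\in[0,1)$, start from $\theta_0=0\in\mathbb R^2$ and let
$$f_i(v,w)=\tfrac12v^2-\zeta_iv+\tfrac\mu2w^2-\beta_iw.\tag{3}$$
The $\zeta_i$ are uniform random signs, $\beta_i$ equals $p^{-1/2}$ with probability $p$ and $0$ otherwise, and all are independent. These are quadratics with additive noise, for which we may take $L=1$ and $\sigma^2=2$.

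**Proposition 5.** *Let $\varphi$ and $\psi$ be any functions tending to $0$ at infinity. No decrease-only rule satisfies*
$$\mathbb E\|\theta_N-\theta^*\|^2\le\varphi(\mu N)\,\delta_0+\psi(N)\,\sigma^2/\mu^2$$
*for all $N$ and all problems of the form (3).*

*Sketch of proof.* The noise in $v$ forces the step size to decrease. If $p$ is small, this happens before any gradient has revealed the direction $w$, and the steps are then too short to travel along it. See Appendix A. ∎

A decrease-only rule does not know the horizon. Knowing it does not suffice either if the schedule ignores the data, as the following elementary bound shows.

**Proposition 6.** *Fix $c>0$ and let $N$ be large enough. Suppose deterministic step sizes $\gamma_1,\dots,\gamma_N\in[0,\frac12]$ satisfy*
$$\mathbb E(\theta_N-\theta^*)^2\le P\,\Big(\exp(-c\mu N)\,\delta_0+\frac{\sigma^2}{\mu^2N}\Big)$$
*on all one-dimensional quadratics with curvature $\mu\le1$ and additive noise $\sigma\zeta_i$, for all $\delta_0$ and $\sigma$. Then $P\ge(\log N)/C$.*

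These results lead us to a method that uses the data and can increase its step size again.

## 5 A new radius diagnostic

We control the step size through a radius. The basic block is projected SGD with scalar AdaGrad steps (Streeter and McMahan, 2010; Duchi et al., 2011). Over $m$ iterations, a radius of order $\sigma/\mu\sqrt m$ produces steps of order $1/\mu m$.

> **Algorithm 1: Run$(S,x,r,m)$**, for a nonempty closed convex set $S\subset\mathcal W\cap B(x,r)$
>
> 1. Set $y_1=\Pi_S(x)$.
> 2. For $i=1,\dots,m$, query $g_i$ at $y_i$, and set $Q_i=\sum_{l\le i}\|g_l\|^2$ and $y_{i+1}=\Pi_S(y_i-rg_i/\sqrt{Q_i})$, with $0/0=0$.
> 3. Return $\bar y=\frac1m\sum_{i\le m}y_i$ and $\bar g=\frac1m\sum_{i\le m}g_i$.

To a run on $S=\mathcal W\cap B(x,r)$ we attach a *slope* $u$. If $\mathcal W=\mathbb R^d$ or $r=0$, we take $u=\bar g$. Otherwise $u$ is any measurably chosen vector such that
$$\langle\bar g-u,z-x\rangle\ge r\|u\|+\min_{y\in S}\langle\bar g,y-x\rangle\qquad\text{for all }z\in\mathcal W.\tag{4}$$
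The multiplier of the ball constraint in the minimum is such a vector (Appendix B). The choice $u=\bar g$ also satisfies (4) in the first two cases.

After a run ending at $x$, substantial descent can remain only in directions correlated with $-u$. The diagnostic estimates how far this descent extends. Given a trial radius, it optimizes over the corresponding cap of the ball. It then checks whether the gradient halfway to the point found is directed strongly outwards. If so, the trial radius is already large enough and a smaller one is tried.

> **Algorithm 2: Diagnostic$(x,u,R,\tau,k)$**
>
> 1. If $u=0$, return $R/4$. Otherwise set $t=\tau\|u\|$.
> 2. For $j=k+\lfloor\sqrt N\rfloor,\dots,1,0$, perform *test $j$*:
>    - Set $r=\max(t/8,R/4)$, $m=\lceil2^{k-j}\rceil$ and
>    $$S=\{z\in\mathcal W\cap B(x,r):\langle u,x-z\rangle\ge r\|u\|/4\}.$$
>    - If $S=\emptyset$, accept. Otherwise obtain $\bar y$ from Run$(S,x,r,m)$, and let $\hat g$ be the average of $m$ new queries at $\tilde y=(x+\bar y)/2$. Accept if
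>    $$\langle\hat g,\bar y-x\rangle\ge4^jr\|u\|.$$
>    - If the test accepts, replace $t$ by $t/8$.
> 3. Return $\max(t,R/4)$.

> **Algorithm 3: SGD with the radius diagnostic**, with inputs $\theta_0$, $\gamma_0$ and $N\ge32$
>
> 1. Let $n=2^K$ be the largest power of two not exceeding $N/32$. Set $n_k=2^k$ and $\tau_k=\gamma_0n_k^2/n$.
> 2. Run projected SGD on $\mathcal W$ from $\theta_0$ with constant step size $\gamma_0/2$. Set $x_{-1}=\frac1n\sum_{i=n}^{2n-1}\theta_i$ and $R_0=0$.
> 3. For $k=0,\dots,K$:
>    - *Epoch $k$.* Call Run$(\mathcal W\cap B(x_{k-1},R_k),x_{k-1},R_k,n_k)$. Let $x_k$ be its average iterate and $u_k$ its slope.
>    - If $k<K$, set $R_{k+1}=$ Diagnostic$(x_k,u_k,R_k,\tau_k,k)$.
> 4. Return $\hat\theta=x_K$.

**Theorem 7.** *Under Assumptions 1–3, let $N\ge32$, and let $\gamma_0>0$ satisfy $2L\gamma_0\le1$ and $\gamma_0\mu\le2^{\sqrt N}$. Algorithm 3 makes at most $N$ queries, including those of the diagnostic, and*
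$$\mathbb Ef(\hat\theta)-f^*\le C\Big(\frac{\delta_0}{\gamma_0N}\exp(-\gamma_0\mu N/256)+\frac{\sigma^2}{\mu N}+b\Big).$$
*If $b=0$, then also*
$$\mathbb E\|\hat\theta-\theta^*\|^2\le C\Big(\delta_0\exp(-\gamma_0\mu N/256)+\frac{\sigma^2}{\mu^2N}\Big).$$

*Sketch of proof.* The full proof is in Appendices B–D. Growth makes the outward gradient large at a radius that is far too large, so few samples are needed to recognize such a radius. The sample sizes of the tests therefore form a geometric series, and the search over all scales costs as much as a few epochs. The thresholds $4^j$ make the errors of the cheap tests summable. We show that the returned radius is large enough for the slope to contract (Lemma 11), and small enough for the noise to remain harmless (Lemma 12). ∎

Some remarks are in order.

- **Comparison with the oracle.** In the smooth setting $\gamma_0\mu\le\frac12$, so the last condition on $\gamma_0$ is automatic. Theorem 7 then gives the complexity (2) without $\mu$, $\sigma$ or $\delta_0$. It also gives the term $\sigma^2/\mu N$ in function value, which is optimal even when all parameters are known (Nemirovski and Yudin, 1983). Converting Proposition 4 through smoothness would lose a factor $L/\mu$.
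- **Unknown horizon.** One can run the algorithm afresh with budgets $32,64,\dots$ and report the last completed output. That run has used at least a quarter of the queries, so in the smooth setting only the constants change.
- **Borrowed ingredients.** Epochs of doubling length appear in Hazan and Kale (2014), and with localization to balls in Juditsky and Nesterov (2014). Averaged linearizations serve as certificates in Nesterov (2009), and Jiang et al. (2026) turn affine minorants into gap bounds under unknown growth. Carmon and Hinder (2022) search for a step size using a computable certificate, giving the same budget to each trial of a bisection. What is new here is the test on a cap, which allows geometrically smaller budgets at larger radii.

The slack $b$ lets the same algorithm adapt to the exponent of growth.

**Corollary 8.** *Under Assumption 1, suppose that $\mathbb E[\|g\|^2\mid\mathrm{past}]\le G^2$ and that $f(\theta)-f^*\ge\frac\nu\rho\|\theta-\theta^*\|^\rho$ on $\mathcal W$, for some $G,\nu>0$ and $\rho\ge2$. Run Algorithm 3 with $\gamma_0=2^{\sqrt N/2}$. For all $N\ge C(1+\log^2\nu+\log^2G)$,*
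$$\mathbb Ef(\hat\theta)-f^*\le C\,\nu^{-\frac1{\rho-1}}\Big(\frac{G^2}N\Big)^{\frac\rho{2(\rho-1)}}.$$

Here the algorithm is given none of $G$, $\nu$, $\rho$ or $\delta_0$. For $\rho=2$ the bound is $CG^2/\nu N$. It has none of the doubly logarithmic factors of Carmon and Hinder (2022), though it holds in expectation rather than with high probability. For $\rho>2$ it removes the logarithmic factor from the adaptive bound of Juditsky and Nesterov (2014), and from the oracle bound in Appendix B of Pesme et al. (2020).

## Conclusion

The oracle rate cannot be reached by a diagnostic that only watches the iterates and decreases the step size. It can be reached by one that spends a constant fraction of the budget on probing, so not knowing $\mu$, $\sigma$ and $\delta_0$ costs only universal constants. These constants are large in our analysis, and we have not tested the method numerically. Like the oracle, the method needs an upper bound on $L$ in the smooth setting. Removing this requirement and obtaining an accelerated bias term are natural next questions.

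## Organization of the Appendix

1. Appendix A proves Propositions 5 and 6.
2. Appendix B studies one call to Algorithm 1.
3. Appendix C proves the two properties of the diagnostic.
4. Appendix D proves Theorem 7 and Corollary 8.

## A Proofs of the negative results

### A.1 Proof of Proposition 5

Suppose a rule satisfies the bound. Fix $\eta\in(0,\frac18]$ with $\varphi(1/\eta)\le\frac14$, and write $\theta_i=(v_i,w_i)$.

First take $(\mu,p)=(1,0)$. Then $\delta_0=0$, so $\mathbb Ev_i^2\to0$. We have $v_i=(1-\gamma_i)v_{i-1}+\gamma_i\zeta_i$, with $\zeta_i$ independent of $(\gamma_i,v_{i-1})$. Hence $\mathbb E\gamma_i^2\le\mathbb Ev_i^2\to0$. Choose $m$ such that $\mathbb P(\gamma_m>\eta^2)\le\eta$ on this problem.

Now let $p=\eta/m$, $N\ge\max(m,1/\eta)$ and $\mu=1/(\eta N)$. The minimizer is $(0,w^*)$ with $w^*=\sqrt p/\mu$, so $\delta_0=p/\mu^2$. Use the same signs and seed as before. As long as the $\beta_i$ vanish, $w_i$ stays at $0$ and the gradients equal those of the first problem. The event
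$$A=\{\beta_1=\dots=\beta_{m-1}=0,\ \gamma_m\le\eta^2\}$$
therefore has probability at least $1-2\eta$. It is independent of $(\beta_i)_{i\ge m}$.

On $A$, the recursion $w_i=(1-\gamma_i\mu)w_{i-1}+\gamma_i\beta_i$ gives $0\le w_N\le\eta^2\sum_{i=m}^N\beta_i$. Thus $\mathbb E[w_N\mid A]\le\eta^2N\sqrt p=\eta w^*$. By Jensen's inequality,
$$\mathbb E\|\theta_N-\theta^*\|^2\ge(1-2\eta)(1-\eta)^2\delta_0\ge\delta_0/2.$$
The assumed upper bound is at most $(\frac14+2\psi(N)/p)\delta_0$. Since $p$ does not depend on $N$, this is a contradiction for large $N$. ∎

### A.2 Proof of Proposition 6

Let $T_i=\sum_{l>i}\gamma_l$. Solving the linear recursion and using $1-s\ge\exp(-2s)$ on $[0,\frac12]$ gives
$$\mathbb E(\theta_N-\theta^*)^2\ge\delta_0\exp(-4\mu T_0)+\sigma^2\sum_{i=1}^N\gamma_i^2\exp(-4\mu T_i).$$
If $T_0<\sqrt N$, take $\sigma=0$ and $\mu=N^{-1/2}$ to get $P\ge\exp(c\sqrt N-4)$.

Otherwise, let $J=\lfloor\log_2\sqrt N\rfloor$ and $I_j=\{i\ge1:2^j\le T_i<2^{j+1}\}$ for $0\le j<J$. The intervals $[T_i,T_i+\gamma_i)$ partition $[0,T_0)$ and have length at most $\frac12$. Hence $\sum_{i\in I_j}\gamma_i\ge2^{j-1}$. Some $I_j$ has at most $N/J$ elements, and for it Cauchy–Schwarz gives $\sum_{i\in I_j}\gamma_i^2\ge4^{j-1}J/N$. Taking $\delta_0=0$ and $\mu=2^{-j}$ yields $P\ge\exp(-8)J/4$. ∎

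## B Analysis of a single run

Consider Run$(S,x,r,m)$. Expectations in this section are conditional on the history before the run. Let $\xi_i=g_i-f'(y_i)$. The *error* of the run is $\omega=\omega'+\omega''+\omega'''$, where
$$\omega'=\frac{3\sqrt{Q_m}}m,\qquad\omega''=\frac1m\Big\|\sum_i\xi_i\Big\|,\qquad\omega'''=\frac1{mr}\Big|\sum_i\langle\xi_i,x-y_i\rangle\Big|,$$
and $\omega'''=0$ if $r=0$. We also write $\ell(z)=\frac1m\sum_i\langle g_i,z-y_i\rangle$ and $\bar f=\frac1m\sum_if(y_i)$.

**Lemma 9.** *Under Assumptions 1 and 2, we have $f(\bar y)\le\bar f\le\min_Sf+\omega r$ and*
$$\mathbb E\omega^2\le C\Big(\frac{\sigma^2+L(\min_Sf-f^*)}m+\frac{L^2r^2}{m^2}\Big).$$

*Proof.* Let $z\in S$. When $r>0$ and $Q_i>0$, non-expansiveness of the projection gives
$$\langle g_i,y_i-z\rangle\le\frac{\sqrt{Q_i}}{2r}\big(\|y_i-z\|^2-\|y_{i+1}-z\|^2\big)+\frac{r\|g_i\|^2}{2\sqrt{Q_i}}.$$
In the other cases the left side is zero. Sum by parts, using $\|y_i-z\|\le2r$ and $\sum_i\|g_i\|^2/\sqrt{Q_i}\le2\sqrt{Q_m}$. The sum is at most $3r\sqrt{Q_m}$, that is,
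$$\ell(z)\ge-\omega'r\qquad(z\in S).\tag{5}$$
Averaging the subgradient inequalities at the points $y_i$ gives
$$f(z)-\bar f\ge\ell(z)-\omega''\|z-x\|-\omega'''r\qquad(z\in\mathcal W).\tag{6}$$
The first claim follows from (5), (6) and convexity.

The $\xi_i$ are martingale differences with $\mathbb E\|\xi_i\|^2\le\mathbb E\|g_i\|^2$. So $\omega''$ and $\omega'''$ each have second moment at most $\mathbb EQ_m/m^2$, which is finite because $f$ is bounded on $S$. Minkowski's inequality, Assumption 2 and the first claim give
$$\mathbb E\omega^2\le\frac{25\,\mathbb EQ_m}{m^2}\le\frac{25}m\Big(2\sigma^2+4L(\min_Sf-f^*)+4Lr\,\mathbb E\omega\Big).$$
We conclude with $100Lr\,\mathbb E\omega/m\le\frac12\mathbb E\omega^2+5000L^2r^2/m^2$. ∎

**Existence of the slope.** Let $S=\mathcal W\cap B(x,r)$ with $x\in\mathcal W$ and $r>0$, and let $z^\circ$ minimize $\langle\bar g,\cdot\rangle$ on $S$. Since $\mathcal W$ meets the interior of the ball, the normal cone of $S$ at $z^\circ$ is the sum of the normal cones of the two sets. Hence there is a vector $u$ with $\langle u,z^\circ-x\rangle=-r\|u\|$ and $\langle\bar g-u,z-z^\circ\rangle\ge0$ for all $z\in\mathcal W$. These two relations give (4).

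The next lemma says that the slope is an approximate subgradient at $\bar y$, and that it is small when little descent was available. Define
$$h(x,r)=f(x)-\min_{\mathcal W\cap B(x,r)}f.$$

**Lemma 10.** *For a run on $S=\mathcal W\cap B(x,r)$ with $x\in\mathcal W$ and slope $u$,*
$$r\|u\|\le h(x,r)+\omega r,\tag{7}$$
$$f(\bar y)-f(z)\le\langle u,\bar y-z\rangle+\omega(\|z-\bar y\|+r)\qquad(z\in\mathcal W).\tag{8}$$

*Proof.* Inequality (4) reads $\ell(z)\ge\min_S\ell+\langle u,z-x\rangle+r\|u\|$. Combining it with (5) and (6),
$$f(z)-f(\bar y)\ge\langle u,z-x\rangle+r\|u\|-\omega''\|z-x\|-(\omega'+\omega''')r.$$
Taking $z=x$ gives (7). Since $\|\bar y-x\|\le r$, we have $\langle u,z-x\rangle+r\|u\|\ge\langle u,z-\bar y\rangle$ and $\|z-x\|\le\|z-\bar y\|+r$. This gives (8). ∎

## C Analysis of the diagnostic

From now on the hypotheses of Theorem 7 are in force. Let $\omega_k$ be the error of epoch $k$ and $\Delta_k=f(x_k)-f^*$. We write $\mathbb E_k$ for the expectation given the history at the end of epoch $k$.

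### C.1 The radius is large enough

**Lemma 11.** *For $0\le k<K$ there is a random variable $Z_k\ge0$ such that*
$$\|u_{k+1}\|\le\tfrac14\|u_k\|+\sqrt{\Delta_k/\tau_k}+5\omega_k+\omega_{k+1}+Z_k,$$
$$\mathbb E_kZ_k^2\le C\Big(\frac{\sigma^2+L\Delta_k}{n_k}+\frac{L^2(\tau_k^2\|u_k\|^2+R_k^2)}{n_k^2}\Big).$$

*Proof.* Write $x,u,\Delta,\tau$ for $x_k,u_k,\Delta_k,\tau_k$.

**Definition of $Z_k$.** Call test $j$ *exposed* if its set $S$ contains a minimizer of $f$ over $\mathcal W\cap B(x,r)$. This is determined before the test makes any query. For an exposed test whose run has error $\omega$, set
$$Y_j=2\omega+\|\hat g-f'(\tilde y)\|.$$
For the other tests, or if no tests are run, set $Y_j=0$. Let $Z_k^2=\sum_j16^{-j}Y_j^2$.

In an exposed test, both $x$ and $\tilde y$ lie in $\mathcal W\cap B(x,r)$, so Lemma 9 gives
$$f(\bar y)\le\min\{f(x),f(\tilde y)\}+\omega r.$$
By convexity, $\langle f'(\tilde y),\bar y-x\rangle=2\langle f'(\tilde y),\bar y-\tilde y\rangle\le2\omega r$. Thus $\langle\hat g,\bar y-x\rangle\le rY_j$, and
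$$\text{if an exposed test accepts, then }\|u\|\le4^{-j}Y_j\le Z_k.\tag{9}$$

Convexity also gives $f(\tilde y)-f^*\le\Delta+\omega r/2$. Given the run, $\|\hat g-f'(\tilde y)\|^2$ therefore has mean at most $(2\sigma^2+4L\Delta+2L\omega r)/m$. Use $2L\omega r/m\le\omega^2+L^2r^2/m^2$, and apply Lemma 9 with $\min_Sf\le f(x)$. Given the history before the test, $Y_j^2$ has mean at most
$$C\Big(\frac{\sigma^2+L\Delta}m+\frac{L^2r^2}{m^2}\Big).$$
We have $m\ge2^{-j}n_k$ and $r\le\max(\tau\|u\|,R_k)$. Summing with the weights $16^{-j}$ proves the bound on $\mathbb E_kZ_k^2$.

**Bound on the slope.** If $R_{k+1}=0$, then $u=0$ and $R_k=0$. Epochs $k$ and $k+1$ then average gradients at the same point, so $\|u_{k+1}\|=\|u_{k+1}-u_k\|\le\omega_k+\omega_{k+1}$.

Otherwise let $H=h(x,R_{k+1})/R_{k+1}$. By (7), $\|u_{k+1}\|\le H+\omega_{k+1}$. Let $z$ minimize $f$ over $\mathcal W\cap B(x,R_{k+1})$. Apply (8) to epoch $k$ and use $R_k\le4R_{k+1}$:
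$$H\le\frac{\langle u,x-z\rangle}{R_{k+1}}+5\omega_k\le\|u\|+5\omega_k.\tag{10}$$
If some test accepted, then $R_{k+1}$ equals the radius $r$ of the last one that did. There are three cases.

- *The last accepting test is not exposed.* Then $z$ is outside its set $S$, and the first inequality in (10) gives $H\le\|u\|/4+5\omega_k$.
- *The last accepting test is exposed.* Then (9) and (10) give $H\le Z_k+5\omega_k$.
- *No test accepted.* Then $R_{k+1}\ge\tau\|u\|$. If $\|u\|\le\sqrt{\Delta/\tau}$, then (10) gives $H\le\sqrt{\Delta/\tau}+5\omega_k$. If not, $H\le\Delta/(\tau\|u\|)\le\sqrt{\Delta/\tau}$.

The claim holds in each case. ∎

### C.2 The radius is small enough

**Lemma 12.** *For $0\le k<K$,*
$$\mathbb E_kR_{k+1}^2\le\frac{R_k^2}{16}+C\Lambda_k,\qquad\text{where}\quad\Lambda_k=\frac{\Delta_k+b}\mu+\frac{\|u_k\|^2+\sigma^2/n_k}{\mu^2}.$$

*Proof.* We keep the previous notation and may assume $u\ne0$. It suffices to show that the final value $t_{\rm end}$ of $t$ satisfies $\mathbb E_kt_{\rm end}^2\le C\Lambda_k$.

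Let $j_0$ be the largest integer such that $2^{j_0}\le2^{-18}\gamma_0\mu n_k$. Since $\gamma_0\mu\le2^{\sqrt N}$, we have $j_0\le k+\lfloor\sqrt N\rfloor$. At all times,
$$t\le\tau\|u\|\le\gamma_0n_k\|u\|\le2^{18}\,2^{j_0+1}\|u\|/\mu.\tag{11}$$
This settles the case $j_0<0$.

Now consider a test with $0\le j\le j_0$. Let $t$ and $t_+$ be the values before and after it. We claim that
$$\mathbb E[t_+^2\mid\text{history before the test}]\le t^2/32+C\,16^j\Lambda_k.\tag{12}$$
If $S=\emptyset$, then $t_+=t/8$ and (12) holds. Since $t_+\le t\le8r$, it also holds if either of the inequalities
$$\mu r^2\ge2^{10}(\Delta+b),\qquad\mu r\ge2^{10}4^j\|u\|\tag{13}$$
fails. So assume that $S\ne\emptyset$ and that both inequalities hold.

Since $\bar y\in S$, we have $\|\tilde y-x\|\ge r/8$. Put $F=f(\tilde y)-f^*$. By Assumption 3,
$$\frac{\mu r^2}{128}\le\mu\|\tilde y-\theta^*\|^2+\mu\|x-\theta^*\|^2\le2F+2\Delta+4b.$$
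With (13), this gives $F\ge\mu r^2/512\ge2\Delta$. Hence
$$\langle f'(\tilde y),\bar y-x\rangle=2\langle f'(\tilde y),\tilde y-x\rangle\ge2(F-\Delta)\ge F,$$
whereas the threshold is $4^jr\|u\|\le\mu r^2/1024\le F/2$. Given the run, Chebyshev's inequality bounds the probability of rejection by
$$\frac{4r^2(2\sigma^2+4LF)}{mF^2}\le\frac{2^{21}\sigma^2}{m\mu^2r^2}+\frac{2^{13}L}{m\mu}.$$
The last term is at most $1/64$, because $m\gamma_0\mu\ge2^{18}$ and $L\gamma_0\le\frac12$. Using $t\le8r$, the conditional mean of $t_+^2$ is at most
$$\frac{t^2}{64}+\frac{t^2}{64}+\frac{2^{27}\sigma^2}{m\mu^2}.$$
As $m\ge2^{-j}n_k$, this proves (12).

Iterating (12) from $j=j_0$ down to $0$ and using (11),
$$\mathbb E_kt_{\rm end}^2\le C\Big(\frac4{32}\Big)^{j_0+1}\frac{\|u\|^2}{\mu^2}+C\Lambda_k\sum_{j\ge0}\Big(\frac{16}{32}\Big)^j\le C\Lambda_k.\qquad∎$$

## D Performance of the algorithm

### D.1 Stability of the epochs

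The early epochs may be much shorter than the condition number, so we first check that they do no harm. Set
$$D_k=\mathbb E\Delta_k+\gamma_0\sigma^2,\qquad a_k=\tau_k\mathbb E\|u_k\|^2,\qquad q_k=\tau_k\mathbb E\omega_k^2,\qquad s_k=\mathbb ER_k^2/\tau_k.$$

**Lemma 13.** *For $0\le k\le K$, each of $D_k$, $a_k$, $q_k$ and $s_k$ is at most $CD_0$.*

*Proof.* Let $\lambda_k=2^{k-K}\le1$. Then $\tau_k=\gamma_0n_k\lambda_k$, $\tau_{k+1}=4\tau_k$ and $L\tau_k/n_k\le\lambda_k$. For $k<K$ and a fixed universal constant $C_0\ge1$,
$$\begin{aligned}
s_{k+1}&\le a_k/4+s_k/64,\\
q_{k+1}&\le C_0\lambda_k(D_k+s_{k+1}),\\
D_{k+1}&\le D_k+\sqrt{q_{k+1}s_{k+1}},\\
a_{k+1}&\le a_k/2+C_0\big(D_k+q_k+q_{k+1}+\lambda_k(a_k+s_k)\big).
\end{aligned}$$
The first line follows from $R_{k+1}\le\max(\tau_k\|u_k\|,R_k/4)$. The next two follow from Lemma 9 and Cauchy–Schwarz, since $x_k$ is feasible in epoch $k+1$. The last follows from Lemma 11 and the inequality $(\alpha/4+\beta)^2\le\alpha^2/8+2\beta^2$.

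Let $V_k=\max(a_k,s_k,4C_0D_k,4C_0q_k)$. The four lines give, in order,
$$s_{k+1}\le V_k,\qquad q_{k+1}\le C\lambda_kV_k,\qquad4C_0D_{k+1}\le(1+C\sqrt{\lambda_k})V_k,\qquad a_{k+1}\le(1+C\lambda_k)V_k.$$
Thus $V_{k+1}\le(1+C\sqrt{\lambda_k})V_k$. Since $\sum_{k<K}\sqrt{\lambda_k}\le3$, we get $V_k\le CV_0$.

Finally, epoch $0$ consists of one query at $x_0=x_{-1}$. So $s_0=0$, and $a_0,q_0\le CD_0$ by Assumption 2 and Lemma 9. ∎

### D.2 Proof of Theorem 7

**Number of queries.** The constant-step phase uses at most $2n$ queries, and so do the epochs taken together. The diagnostic after epoch $k$ uses at most $2(2^{k+1}+\sqrt N)$. We have $N<64n$ and $K\le1.1\sqrt n$, so the total is at most $8n+2K\sqrt N\le26n\le N$.

**The constant-step phase.** Let $\gamma=\gamma_0/2$ and $\delta_i=\mathbb E\|\theta_i-\theta^*\|^2$. Expanding the square and using convexity, Assumption 2 and $4L\gamma\le1$,
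$$\delta_{i+1}\le\delta_i-\gamma\,(\mathbb Ef(\theta_i)-f^*)+2\gamma^2\sigma^2.\tag{14}$$
By Assumption 3, $\delta_{i+1}\le\exp(-\gamma\mu/2)\delta_i+\gamma b+2\gamma^2\sigma^2$. Hence
$$\delta_n\le\exp(-\gamma\mu n/2)\,\delta_0+n(\gamma b+2\gamma^2\sigma^2).$$
Summing (14) over $n\le i<2n$ gives $\mathbb Ef(x_{-1})-f^*\le\delta_n/(\gamma n)+2\gamma\sigma^2$. Since $x_0=x_{-1}$ and $n>N/64$,
$$D_0\le\frac{128\,\delta_0}{\gamma_0N}\exp(-\gamma_0\mu N/256)+3\gamma_0\sigma^2+b.\tag{15}$$

**The epochs.** Let $\varepsilon_k^2=D_0/\tau_k$ and $P_k=\mathbb ER_k^2$. By Lemma 13, $\mathbb E\|u_k\|^2+\mathbb E\omega_k^2\le C\varepsilon_k^2$. Also $\sigma^2/n_k\le\varepsilon_k^2$.

Apply (8) with $z=\theta^*$, then Young's inequality and Assumption 3:
$$\Delta_k\le(\|u_k\|+\omega_k)\|x_k-\theta^*\|+\omega_kR_k\le\frac{(\|u_k\|+\omega_k)^2}\mu+\frac{\Delta_k+b}2+\omega_kR_k.$$
Therefore
$$\mathbb E\Delta_k\le C\varepsilon_k^2/\mu+C\varepsilon_k\sqrt{P_k}+b.\tag{16}$$
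Substituting in Lemma 12 and using Young's inequality again,
$$P_{k+1}\le\frac{P_k}{16}+C\Big(\frac{\varepsilon_k\sqrt{P_k}}\mu+\frac{\varepsilon_k^2}{\mu^2}+\frac b\mu\Big)\le\frac{P_k}8+C\Big(\frac{\varepsilon_k^2}{\mu^2}+\frac b\mu\Big).$$
Since $P_0=0$ and $\varepsilon_{K-i}^2=4^i\varepsilon_K^2$, summing the geometric series gives $P_K\le C(\varepsilon_K^2/\mu^2+b/\mu)$. With (16) and $\tau_K=\gamma_0n$, we obtain
$$\mathbb E\Delta_K\le C\Big(\frac{D_0}{\gamma_0\mu N}+b\Big).\tag{17}$$

**First case: $\gamma_0\mu N\ge1$.** The bound on function values follows from (15) and (17). When $b=0$, multiplying it by $2/\mu$ gives the bound on the distance.

**Second case: $\gamma_0\mu N<1$.** Here $\gamma_0\sigma^2\le\sigma^2/(\mu N)$. Lemma 13 gives $\mathbb E\Delta_K\le CD_0$, so the bound on function values follows from (15).

For the distance, let $b=0$. By (14) and convexity, $\mathbb E\|x_{-1}-\theta^*\|^2\le\delta_0+\gamma_0^2\sigma^2n$. Moreover $\|x_K-x_{-1}\|\le\sum_kR_k$. Minkowski's inequality, Lemma 13 and (15) give
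$$\mathbb E\|x_K-x_{-1}\|^2\le CD_0\Big(\sum_k\sqrt{\tau_k}\Big)^2\le C\gamma_0nD_0\le C(\delta_0+\gamma_0^2\sigma^2N).$$
In this case $\gamma_0^2\sigma^2N\le\sigma^2/(\mu^2N)$ and $\exp(-\gamma_0\mu N/256)\ge\frac12$, which completes the proof. ∎

### D.3 Proof of Corollary 8

Assumption 2 holds with $L=0$ and $\sigma=G$. Define
$$r_N=\Big(\frac{G^2}{\nu^2N}\Big)^{\frac1{2(\rho-1)}},\qquad\mu=\nu r_N^{\rho-2},\qquad b=\tfrac12\nu r_N^\rho.$$
For $s\ge0$ we have $s^\rho/\rho\ge(s^2-1)/2$. Taking $s=\|\theta-\theta^*\|/r_N$ shows that Assumption 3 holds with these $\mu$ and $b$.

Next, $\mu=\nu^{1/(\rho-1)}(G^2/N)^{(\rho-2)/(2\rho-2)}$. For $N$ as in the statement, this gives
$$|\log_2\mu|\le|\log_2\nu|+|\log_2G|+\tfrac12\log_2N\le\sqrt N/2.$$
Hence $1\le\gamma_0\mu\le2^{\sqrt N}$, and Theorem 7 applies.

Since $\|f'(\theta_0)\|\le G$, we have $\frac\nu\rho\delta_0^{\rho/2}\le G\sqrt{\delta_0}$. Thus $\sqrt{\delta_0}\le(\rho G/\nu)^{1/(\rho-1)}\le2\sqrt N\,r_N$. The three terms in Theorem 7 then satisfy
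$$\frac{\delta_0}{\gamma_0N}\le4\mu r_N^2=4\nu r_N^\rho,\qquad\frac{G^2}{\mu N}=\nu r_N^\rho,\qquad b=\tfrac12\nu r_N^\rho.$$
The result follows, because $\nu r_N^\rho=\nu^{-1/(\rho-1)}(G^2/N)^{\rho/(2\rho-2)}$. ∎
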